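# Minimax Risk Bounds for the Quantile Sequence Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constrained quantile sequence problem of Madrid Padilla and Chatterjee. A vector of quantiles is known to lie in a set $K$, and the only condition on the independent observations is that each distribution function grows at least linearly near its quantile. In the examples for which the minimax rate was known, it is that of Gaussian mean regression. We show that this fails in general, and we find the equation that replaces Le Cam's. For every entropy function $H$, the largest minimax risk among bounded sets of entropy at most $H$ is, up to constants, $u^2$, where
$$\int_{u^{3/2}/2}^{u}\sqrt{H(\varepsilon)}\,d\varepsilon=\sqrt n\,u^2 .$$
For $H(\varepsilon)=\varepsilon^{-\gamma}$ with $\gamma>2$ the rate is $n^{-4/(2+3\gamma)}$, also among convex sets. This is polynomially slower than the Gaussian rate and polynomially faster than the worst-case rate of check loss minimization. We determine the rate under every upper bound on the error densities, and we compare the quantile and Gaussian minimax risks sharply over all bounded convex sets. Classical classes show the same effect. On Sobolev balls of order $r$ in dimension $d$, the usual exponent $2r/(2r+d)$ is correct for quantiles exactly when $d\le 4r$, and otherwise the exponent is $4r/(3d)$.

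**Keywords:** Nonparametric quantile regression, minimax rates, metric entropy, Sobolev classes, total variation.

## 1 Introduction

### 1.1 Introduction

This paper is about the best possible accuracy of nonparametric quantile regression. We observe independent random variables $y_1,\dots,y_n$. For a fixed $\tau\in(0,1)$, the $\tau$-quantile of $y_i$ is $\theta_i^*$, and $\theta^*$ is known to belong to a set $K\subset R^n$. Madrid Padilla and Chatterjee (2022) formulated this *constrained quantile sequence problem* and analyzed the constrained quantile sequence estimator (CQSE)
$$\hat\theta_K\in\arg\min_{\theta\in K}\sum_{i=1}^n\rho_\tau(y_i-\theta_i),\qquad \rho_\tau(x)=\max\{\tau x,(\tau-1)x\}.$$
They assume only that the distribution function of $y_i$ grows at least linearly near $\theta_i^*$. The errors may be skewed, heavy-tailed and different at every site. For trend filtering and total variation denoising they recover the Gaussian rates up to logarithms. These rates are then optimal, because Gaussian errors are allowed.

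Their work raises two questions. Is estimating quantiles under this assumption always as easy as estimating Gaussian means? If not, what is the right rate, and which estimator attains it?

Our upper bounds use a modification of the CQSE. Fix $u\in[0,1]$. For two candidates $\theta,\theta'$, let $s_i$ be $(\theta_i'-\theta_i)/2$ truncated to $[-u,u]$, and put
$$T_u(\theta,\theta')=\sum_{i=1}^n\big\{\rho_\tau(y_i-\theta_i-s_i)-\rho_\tau(y_i-\theta_i'+s_i)\big\}.$$
Thus the candidates move towards each other, by at most $u$ in each coordinate, before their losses are compared. For a compact set $S$, the *buffered quantile sequence estimator* (BQSE) is
$$\hat\theta_{S,u}\in\arg\min_{\theta\in S}\ \max_{\theta'\in S}\ T_u(\theta,\theta').\tag{1}$$
For $u=0$ it is the CQSE over $S$.

### 1.2 Notation

We write $\|v\|$ for the Euclidean norm, $\|v\|_n=n^{-1/2}\|v\|$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_B$ for the indicator vector of $B\subset[n]=\{1,\dots,n\}$. The least number of closed $\|\cdot\|_n$-balls of radius $\varepsilon$ that cover $K$ is $N(K,\varepsilon)$. The vector $\xi$ has independent Rademacher coordinates, and $\tau_0=\min(\tau,1-\tau)$.

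Positive constants $c,C$ may change from line to line. They depend only on $\tau$, on the constants $\underline f,L$ below, and on $\gamma,r,p,d$ where these appear. They never depend on $n$, $K$, $H$ or $\kappa$. We write $a\asymp b$ if $cb\le a\le Cb$.

All signals lie in $[-1,1]^n$. On this cube the squared loss is within a factor of two of the Huber loss $\Delta_n^2$ of Madrid Padilla and Chatterjee, so every result holds for both losses.

### 1.3 Summary of Our Results

Theorem 1 gives the worst-case minimax risk under an arbitrary entropy bound, up to constants. For the bound $\log N(K,\varepsilon)\le\varepsilon^{-\gamma}$ the rates are as follows.

| | Gaussian means | Quantiles |
|---|---|---|
| $\gamma<2$ | $n^{-2/(2+\gamma)}$ | $n^{-2/(2+\gamma)}$ |
| $\gamma=2$ | $n^{-1/2}$ | $n^{-1/2}\log n$ |
| $\gamma>2$ | $n^{-2/(2+\gamma)}$ | $n^{-4/(2+3\gamma)}$ |

The BQSE attains the quantile rates. For $\gamma>2$ the CQSE can be as slow as $n^{-1/\gamma}$ (Proposition 1).

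Heavy tails play no part in the gap, since the hardest distributions are supported on $[-3,3]$. The cause is that the densities are bounded below but not above. Theorem 1 covers every upper bound $\kappa\in[1,\infty]$ on the densities, and so interpolates between the two columns.

Theorem 3 treats each convex set separately. If the Gaussian minimax risk is $\delta\ge1/n$, the quantile minimax risk lies between $\delta$ and $C\min(\kappa\delta,\delta^{2/3})$, and the upper bound cannot be improved. In particular, a problem with Gaussian risk of order $1/n$ can have quantile risk of order $n^{-2/3}$.

Theorem 4 gives the rate, up to logarithms, for Sobolev and total variation classes on lattices of every dimension. For first order Sobolev classes, Theorem 5 attains it in $O(n\log n)$ time.

### 1.4 Some Related Literature

In Gaussian regression the minimax rate is governed by the equation $H(u)\asymp nu^2$; see Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Neykov (2022) proved a local version for every convex set. Least squares can miss this rate; see Birgé and Massart (1993), Chatterjee (2014) and Prasadan and Neykov (2024).

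For quantiles, Gaussian rates were obtained on Hölder classes by Chaudhuri (1991), and with identically distributed errors by Brown, Cai and Zhou (2008). The closest work to ours is Madrid Padilla and Chatterjee (2022). Their general bound for the CQSE, combined with chaining, gives $n^{-2/(2+\gamma)}$ on convex sets when $\gamma<2$ and $n^{-1/\gamma}$ when $\gamma>2$. Later work treats additive models (Zhang, Ritscher and Madrid Padilla, 2023) and pointwise error (Ghoshal and Chatterjee, 2026). For unbounded linear models, d'Orsi, Novikov and Steurer (2021) identify a different obstruction, caused by outliers at high leverage points. We know of no earlier result that separates the quantile and Gaussian minimax rates for bounded signals.

Rakhlin, Sridharan and Tsybakov (2017) found that for $\gamma>2$, misspecification slows the rate under squared loss to $n^{-1/\gamma}$. Our model is well specified, and its exponent is different. The distinction between one-sided and two-sided margin conditions for large classes appears in classification in Audibert (2004).

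Several of our tools are borrowed. Min-max estimators built from antisymmetric comparisons appear in Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017). Offset Rademacher complexity is from Liang, Rakhlin and Sridharan (2015). The random codebooks in our lower bound follow the soft covering idea of Wyner (1975).

## 2 Main Results

### 2.1 Assumption

Let $F_i$ be the distribution function of $y_i$, and let $\kappa\in[1,\infty]$.

**Assumption A($\kappa$).** The $y_i$ are independent, and for all $i$ and $0<|z|\le L$,
$$\underline f\,|z|\ \le\ \operatorname{sign}(z)\{F_i(\theta_i^*+z)-\tau\}\ \le\ \kappa|z| .$$

For $\kappa=\infty$ there is no upper bound. When $F_i(\theta_i^*)=\tau$, A($\infty$) is Assumption A of Madrid Padilla and Chatterjee.

Decreasing $\underline f$ or $L$ weakens the assumption. We fix $L\le1$ and $\underline f\le\tau_0/1000$, with $\underline f$ small enough that standard normal errors, shifted to have $\tau$-quantile zero, satisfy A(1). This normalization is a restriction only in the lower bounds.

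The minimax risk is
$$\mathcal R_\kappa(K)=\inf_{\hat\theta}\ \sup\ E\|\hat\theta-\theta^*\|_n^2,$$
where the supremum is over $\theta^*\in K$ and all distributions satisfying A($\kappa$). Let $\mathcal R_{\rm G}(K)$ be the minimax risk in the model $y\sim N(\theta^*,I)$. Then $\mathcal R_{\rm G}(K)\le\mathcal R_\kappa(K)$.

### 2.2 Results for General Constraint Sets

Let $H:(0,1]\to[1,\infty)$ be any nonincreasing function. Let $\mathcal K_n(H)$ be the family of nonempty sets $K\subset[-1,1]^n$ with $\log N(K,\varepsilon)\le H(\varepsilon)$ for all $\varepsilon\in(0,1]$. Put
$$\ell(u)=u\,\max(u,1/\kappa)^{1/2},\qquad I(u)=\int_{\ell(u)/2}^{u}\sqrt{H(\varepsilon)}\,d\varepsilon ,$$
and define
$$u_n=\inf\{u\in(0,1]:\ I(u)\le\sqrt n\,u^2\},$$
with $u_n=1$ if there is no such $u$. Our main result is the following.

**Theorem 1.** *For every $n\ge1$, every $\kappa\in[1,\infty]$ and every $H$,*
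$$c\,u_n^2\ \le\ \sup_{K\in\mathcal K_n(H)}\mathcal R_\kappa(K)\ \le\ C\,u_n^2 .$$
*The upper bound is attained by a BQSE.*

**Remark 1.** For $\kappa=1$ the integral covers one dyadic scale, and we recover Le Cam's equation. For $\kappa=\infty$ it extends down to scale $u^{3/2}$. The usual analysis of empirical risk minimization integrates down to scale $u^2$. In Gaussian regression a better estimator avoids the entropy integral altogether. For quantiles, no estimator can avoid the part between $u^{3/2}$ and $u$ in the worst case.

**Corollary 2.** *Let $H(\varepsilon)=\varepsilon^{-\gamma}$ with $\gamma>0$. For large $n$,*
$$\sup_{K\in\mathcal K_n(H)}\mathcal R_\kappa(K)\asymp
\begin{cases}
n^{-2/(2+\gamma)}, & \gamma<2,\\[2pt]
n^{-1/2}\log\{2\min(\kappa,n)\}, & \gamma=2,\\[2pt]
\min\big\{\kappa^{(\gamma-2)/(\gamma+2)}\,n^{-2/(2+\gamma)},\ n^{-4/(2+3\gamma)}\big\}, & \gamma>2 .
\end{cases}$$
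*For $\gamma>2$ this remains true when the supremum is restricted to convex sets.*

The CQSE does not attain the last of these rates.

**Proposition 1.** *Let $\gamma>2$. There are compact convex sets $K\in\mathcal K_n(\varepsilon^{-\gamma})$ containing $\theta^*=0$ such that, with shifted standard normal errors, every CQSE satisfies $\|\hat\theta_K-\theta^*\|_n^2\ge cn^{-1/\gamma}$ with probability tending to one.*

### 2.3 Result for Convex Constraint Sets

We next compare the two models on a given convex set.

**Theorem 3.** *Let $K\subset[-1,1]^n$ be convex and let $\delta=\max\{\mathcal R_{\rm G}(K),1/n\}$. Then*
$$\mathcal R_{\rm G}(K)\ \le\ \mathcal R_\kappa(K)\ \le\ C\min\{\kappa\delta,\ \delta^{2/3}\}.$$
*Conversely, for every $\delta\in[1/n,1]$, the convex set*
$$K_\delta=\{t\mathbf 1+b:\ t\in R,\ \|b\|_n^2\le\delta\}\cap[-1,1]^n$$
*satisfies $\mathcal R_{\rm G}(K_\delta)\le2\delta$ and $\mathcal R_\kappa(K_\delta)\ge c\min\{\kappa\delta,\delta^{2/3}\}$.*

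**Remark 2.** With bounded densities, the two models therefore have the same minimax rate on every bounded convex set, up to a parametric term. Without that bound, take $\delta=1/n$, so that the signal is within Euclidean distance one of a constant vector. Then $\mathcal R_{\rm G}\asymp n^{-1}$ while $\mathcal R_\infty\asymp n^{-2/3}$.

### 2.4 Results for Sobolev and Total Variation Classes

Index the observations by the lattice $\{1,\dots,m\}^d$, where $n=m^d$ and $m=2^k$. Let $D_l^{(r)}$ be the $r$th order difference operator in direction $l$. For an integer $r\ge1$ and $p\in[1,\infty)$, put
$$K_{r,p}=\Big\{\theta\in[-1,1]^n:\ \sum_{l=1}^d\|D_l^{(r)}\theta\|_p^p\le n\,m^{-rp}\Big\}.$$
For $r=p=1$ this is the total variation ball in the canonical scaling. For $p=2$ it is a discrete Sobolev ball. Define
$$\alpha=\begin{cases}\dfrac{2r}{2r+d}, & d\le2rp,\\[8pt] \dfrac{2rp}{d(p+1)}, & d>2rp .\end{cases}$$

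**Theorem 4.** *For large $n$,*
$$c\,n^{-\alpha}\ \le\ \mathcal R_\infty(K_{r,p})\ \le\ C\,n^{-\alpha}(\log n)^2 .$$
*In contrast, if $p\ge2$ then $\mathcal R_{\rm G}(K_{r,p})\asymp n^{-2r/(2r+d)}$ in every dimension.*

**Remark 3.** The case $r=1$, $p=2$ is the class associated with Laplacian smoothing. Its Gaussian exponent is $2/(d+2)$. For $d\ge5$ its quantile exponent is $4/(3d)$.

For $r=1$ there is a fast estimator. A dyadic cube of level $j$ has side $m2^{-j}$. For $z\in[-1,1]$ and a single site $i$, let $Y_{\{i\}}(z)=\tau-1\{y_i\le z\}$. For a larger dyadic cube $Q$, let $Y_Q(z)$ be the sum of $Y_{Q'}(z)$ over its $2^d$ children, truncated at $\pm3(|Q|\log n)^{1/2}$.

Choose a level $J$ whose cubes have $N\asymp n^\alpha$ sites. On each such cube $Q$, let $\tilde\theta$ equal the smallest multiple $z$ of $1/n$ in $[-1,1]$ with $Y_Q(z)\le0$, or $1$ if there is none.

**Theorem 5.** *Let $r=1$ and $p\ge2$. The estimator $\tilde\theta$ can be computed in $O(n\log n)$ operations. Under A($\infty$), for large $n$ and every $\theta^*\in K_{1,p}$,*
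$$E\|\tilde\theta-\theta^*\|_n^2\le C\,n^{-\alpha}(\log n)^3 .$$

**Remark 4.** Without truncation, $\tilde\theta$ would be a sample quantile on each block. The recursion resembles the remedian of Rousseeuw and Bassett (1990).

## 3 Proof Ideas

### 3.1 General Ideas

The upper bounds in Theorems 1, 3 and 4 follow from one oracle inequality. Put $a=\underline fL/2$, $c_0=a/24$ and $\phi_\kappa(t)=\min(t,\kappa t^2)$, with $\phi_\infty(t)=t$. Define the offset Rademacher width
$$W(A)=E\sup_{x\in A}\{\xi^\top x-c_0\|x\|^2\}.$$

**Theorem 6.** *Suppose A($\kappa$) holds and $\theta^*\in[-1,1]^n$. For every compact $S\subset[-1,1]^n$, every $u\in[0,1]$ and every $\theta^\circ\in S$,*
$$E\|\hat\theta_{S,u}-\theta^*\|^2\le C\Big[nu^2+\sum_{i=1}^n\phi_\kappa\big\{(|\theta_i^*-\theta_i^\circ|-u)_+\big\}+W(S-\theta^\circ)\Big].$$

When the density is unbounded, an approximation error $b$ in one coordinate can cost order $|b|$ in expected check loss. The buffer reduces the cost to
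$$\phi_\kappa\{(|b|-u)_+\}\le b^2\min(1/u,\kappa).\tag{2}$$
For $\kappa=\infty$, a net of radius $u^{3/2}$ is therefore fine enough for risk $u^2$.

### 3.2 Theorems 1 and 3

Suppose that most quantiles equal $-u$. Each such observation is tilted downwards, in that its probability of being positive is reduced by order $u$. Now let a random fraction $\beta$ of the quantiles be positive and of order $u$. The assumption does not limit how strongly these observations are tilted upwards. A tilt of order $u/\beta$ cancels the majority exactly. The data then have the same distribution as in the mirror image model, where most quantiles equal $+u$.

The minority changes the signal by only $\varepsilon\asymp u\sqrt\beta$. Since a tilt is at most one, we need $\beta\gtrsim u$, that is, $\varepsilon\gtrsim u^{3/2}$. This is the lower limit of the integral.

For a general $H$ we use one minority at each dyadic scale $\varepsilon$, drawn from a list of at most $e^{H(\varepsilon)}$ sets. It can cancel a tilt of order $\varepsilon\sqrt{H(\varepsilon)}/(u\sqrt n)$ without being detected. These contributions add across scales, which is why the whole integral appears in the lower bound.

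### 3.3 Theorems 4 and 5

We expand the signal in local polynomials and discard the small terms, as in nonlinear approximation (DeVore, 1998). The buffer absorbs the discarded terms. The terms retained at level $j$ contribute a width proportional to $2^{j(d/2-rp)}$. The coarse levels dominate when $d<2rp$, and single sites dominate when $d>2rp$.

## 4 Discussion

Theorem 1 identifies the best guarantee that metric entropy can give for quantile regression. It does not give a formula for $\mathcal R_\infty(K)$ at each individual $K$. For convex sets, Theorem 3 settles the individual rate when $\kappa$ is bounded, but the case $\kappa=\infty$ remains open.

We have not determined the logarithmic factors in Theorem 4. The general estimator (1) is a nonconvex program and its tuning uses $\kappa$, so efficient and adaptive versions would be useful. Unbounded constraint sets bring the additional problem of leverage mentioned in Section 1.4.

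## Appendix A. Proof of Theorem 6

By A($\kappa$) and monotonicity, for $0<|z|\le2$,
$$a|z|\le\operatorname{sign}(z)\{F_i(\theta_i^*+z)-\tau\}\le\min(1,\kappa|z|/L).\tag{3}$$
Put $e_i=(|\theta_i^*-\theta_i^\circ|-u)_+$ and $\Lambda=nu^2+\sum_i\phi_\kappa(e_i)$. Since $e_i\le2$ and $\kappa\ge1$, we have $e_i^2\le2\phi_\kappa(e_i)$. Hence $\|\theta^\circ-\theta^*\|^2\le4\Lambda$.

**Step 1: the mean.** Let $\theta\in S$ and $x=\theta-\theta^\circ$. Write $T_u(\theta^\circ,\theta)=\sum_iT_i(x_i)$. If $|x_i|\le2u$ then $T_i(x_i)=0$. If $x_i>2u$ then
$$T_i(x_i)=\int_0^{x_i-2u}\big(\tau-1\{y_i\le\theta_i^\circ+u+t\}\big)\,dt .$$
Here $\theta_i^\circ+u+t-\theta_i^*\ge t-e_i$. By (3), the mean of the integrand is at most $\min(1,\kappa e_i/L)$ for $t<e_i$, and at most $-a(t-e_i)$ for $t>e_i$. The case $x_i<-2u$ is symmetric. In all cases $T_i$ is 1-Lipschitz and
$$ET_i(x_i)\le L^{-1}\phi_\kappa(e_i)-\tfrac a2(|x_i|-2u-e_i)_+^2 .$$
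Using $x_i^2\le3\{(|x_i|-2u-e_i)_+^2+4u^2+e_i^2\}$, we obtain
$$ET_u(\theta^\circ,\theta)\le C\Lambda-\tfrac a6\|x\|^2 .\tag{4}$$

**Step 2: the fluctuation.** Let
$$Z=\max_{\theta\in S}\big\{T_u(\theta^\circ,\theta)+\tfrac a{12}\|\theta-\theta^\circ\|^2\big\}.$$
By (4) and symmetrization,
$$EZ\le C\Lambda+2E\sup_{x\in S-\theta^\circ}\Big\{\sum_i\xi_iT_i(x_i)-\tfrac a{24}\|x\|^2\Big\}.$$
We use the following form of the contraction principle (Meir and Zhang, 2003). For 1-Lipschitz functions $h_i$ and any bounded function $g$ on a bounded set $A$,
$$E\sup_{x\in A}\Big\{\sum_i\xi_ih_i(x_i)+g(x)\Big\}\le E\sup_{x\in A}\{\xi^\top x+g(x)\}.$$
Applying it conditionally on $y$ gives $EZ\le C\Lambda+2W(S-\theta^\circ)$.

**Step 3: conclusion.** Write $\hat\theta=\hat\theta_{S,u}$. The statistic $T_u$ is antisymmetric, so by (1),
$$\tfrac a{12}\|\hat\theta-\theta^\circ\|^2\le Z+T_u(\hat\theta,\theta^\circ)\le Z+\max_{\theta\in S}T_u(\theta^\circ,\theta)\le2Z .$$
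Take expectations and use $\|\theta^\circ-\theta^*\|^2\le4\Lambda$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Upper bound

Since $Ee^{t\xi^\top x}\le e^{t^2\|x\|^2/2}$, for every finite set $A$ and every $t>0$,
$$E\max_{x\in A}\{\xi^\top x-t\|x\|^2\}\le t^{-1}\log\sum_{x\in A}e^{-t^2\|x\|^2/2}.\tag{5}$$

The zero estimator has risk at most one. It therefore suffices to prove $\mathcal R_\kappa(K)\le Cu^2$ whenever $I(u)\le\sqrt n\,u^2$.

Let $\varepsilon_j=2^{-j}u$, and let $J\ge0$ be the largest index with $\varepsilon_J\ge\ell(u)$. Since $H$ is nonincreasing,
$$\sum_{j=0}^J\varepsilon_j\sqrt{H(\varepsilon_j)}\le2I(u)\le2\sqrt n\,u^2 .\tag{6}$$
In particular $H(u)\le4nu^2$.

Let $S_j$ be the centers of a minimal $\varepsilon_j$-cover of $K$. By truncating coordinates we may take $S_j\subset[-1,1]^n$. Apply Theorem 6 with $S=S_J$, and with $\theta^\circ$ satisfying $\|\theta^\circ-\theta^*\|_n\le\varepsilon_J<2\ell(u)$. By (2), the approximation term is at most $4nu^2$.

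It remains to bound the width. Every ball of a minimal cover meets $K$, so each point of $S_j$ can be assigned a parent in $S_{j-1}$ within distance $3\varepsilon_j$. Let $\pi\theta\in S_0$ be the ancestor of $\theta\in S_J$. Then $\|\theta-\pi\theta\|_n\le3u$. By the sub-Gaussian maximal inequality and (6),
$$E\max_{\theta\in S}\xi^\top(\theta-\pi\theta)\le\sum_{j=1}^J3\varepsilon_j\sqrt{2nH(\varepsilon_j)}\le Cnu^2 .$$
Also $\|\theta-\theta^\circ\|^2\ge\frac12\|\pi\theta-\theta^\circ\|^2-9nu^2$. Applying (5) to $S_0-\theta^\circ$ with $t=c_0/2$ gives
$$W(S-\theta^\circ)\le Cnu^2+2H(u)/c_0\le Cnu^2 .\qquad∎$$

### B.2 Lemma required for the lower bound

Fix $v\in(0,1/4]$ and put $\omega=\min(\kappa v/2,\tau_0/8)$. For $|\mu|\le\omega$, let $P_\mu$ have density
$$p_\mu(z)=\begin{cases}
\tau-2\underline f-\omega-\mu, & -3\le z<-2,\\
\underline f+(\omega/v)\,1\{v\le|z|\le2v\}, & |z|\le2,\\
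1-\tau-2\underline f-\omega+\mu, & 2<z\le3 .
\end{cases}$$
It integrates to one, and its two outer values are at least $\tau_0/2$.

On $[-2,2]$ the distribution function is $\tau-\mu+\int_0^zp_0$. So the $\tau$-quantile $q(\mu)$ is odd and increasing in $\mu$, with
$$|q(\mu)|\le2v,\qquad q(-\underline fv)=-v .$$
Within distance one of $q(\mu)$, the density lies between $\underline f$ and $\kappa$. For a vector $\mu$, let $P_\mu$ denote the product distribution. It satisfies A($\kappa$) with $\theta^*=q(\mu)$, where $q$ acts coordinatewise.

Finally, $p_\mu$ is affine in $\mu$, and with $\Gamma=4/\tau_0$,
$$\int p_\mu^2/p_{\mu'}\le1+\Gamma(\mu-\mu')^2 .\tag{7}$$

**Lemma 7.** *Let $\mathcal J$ be a finite set of positive integers. Let $\beta_j,t_j>0$, $j\in\mathcal J$, satisfy*
$$\sum_j\beta_j\le\frac1{16},\qquad\sum_j\frac1{n\beta_j}\le\frac1{40},\qquad\sum_j\beta_jt_j=\underline fv,\qquad\sum_jt_j\le\omega .$$
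*Then there are nonempty families $\mathcal B_j$ of subsets of $[n]$ such that $|B|\le2n\beta_j$ for all $B\in\mathcal B_j$,*
$$\log|\mathcal B_j|\le\Gamma n\beta_jt_j^2+2j+7,$$
*and the set*
$$K_0=\Big\{\pm q\Big(-\underline fv\mathbf 1+\sum_jt_j\mathbf 1_{B_j}\Big):\ B_j\in\mathcal B_j\Big\}$$
*satisfies $\mathcal R_\kappa(K_0)\ge v^2/10$.*

*Proof.* **Step 1: random lists.** For each $j$, independently draw a list of
$$M_j=\lceil\exp(\Gamma n\beta_jt_j^2+2j+6)\rceil$$
independent subsets of $[n]$. Each subset contains each site independently with probability $\beta_j$.

Given the lists, choose the $B_j$ independently and uniformly from them, and set $\mu=-\underline fv\mathbf 1+\sum_jt_j\mathbf 1_{B_j}$. Let $\Pi_\pm$ be the resulting mixtures of $P_{\pm\mu}$. We show that both are close to $P_0$ in total variation distance $d_{\rm TV}$.

**Step 2: averaging one level at a time.** Replace $\mathbf 1_{B_j}$ by $\beta_j\mathbf 1$, one level after another. All intermediate parameters have coordinates in $[-\omega,\omega]$. The final parameter is zero, because $\sum_j\beta_jt_j=\underline fv$.

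Consider the replacement at level $j$. Condition on the sets chosen at the other levels that have not yet been replaced. We must compare some $P_{\bar\mu}$ with the average, over the $j$th list, of $P_{\bar\mu+t_j(\mathbf 1_B-\beta_j\mathbf 1)}$. Here $\bar\mu$ is independent of that list.

These $M_j$ random densities are independent. Each has mean equal to the density of $P_{\bar\mu}$, because $p_\mu$ is affine and sites are selected independently. By (7), the expected $\chi^2$ divergence of their average from $P_{\bar\mu}$ is therefore at most
$$M_j^{-1}(1+\Gamma\beta_jt_j^2)^n\le e^{-2j-6}.$$
Now use $d_{\rm TV}\le\frac12\sqrt{\chi^2}$, the convexity of $d_{\rm TV}$ and the triangle inequality. The same argument applies to $-\mu$, so
$$E\,d_{\rm TV}(\Pi_+,\Pi_-)\le\sum_{j\ge1}e^{-j-3}<0.03 .$$

**Step 3: fixing the lists.** Let $\zeta$ be the probability, given the lists, that $|B_j|>2n\beta_j$ for some $j$. By Chebyshev's inequality, $E\zeta\le\sum_j1/(n\beta_j)\le1/40$. Hence there are lists with
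$$d_{\rm TV}(\Pi_+,\Pi_-)+2\zeta\le0.1 .$$
Fix such lists, and let $\mathcal B_j$ consist of the members of the $j$th list of size at most $2n\beta_j$.

**Step 4: testing.** Write $K_0=K_+\cup K_-$ according to the sign. A vector in $K_\pm$ equals $\mp v$ on at least $7n/8$ sites. So $K_+$ and $K_-$ are at $\|\cdot\|_n$-distance at least $v$.

For any estimator, let $\Omega$ be the event that its distance from $K_+$ is less than $v/2$. Its error is at least $v/2$ on $\Omega^c$ if $\theta^*\in K_+$, and on $\Omega$ if $\theta^*\in K_-$. Its maximal risk over $K_0$ is therefore at least
$$\frac{v^2}{8}\big\{\Pi_+(\Omega^c)+\Pi_-(\Omega)-2\zeta\big\}\ge\frac{0.9\,v^2}{8}\ge\frac{v^2}{10}.\qquad∎$$

### B.3 Lower bound

Let $u=u_n/2$, so that $I(u)>\sqrt n\,u^2$. Put $\lambda=\max(u,1/\kappa)$ and $C_1=25000$.

The two-point set $\{0,n^{-1/2}\mathbf 1\}$ belongs to $\mathcal K_n(H)$ and has Gaussian minimax risk at least $c/n$. This settles the case $nu^2<C_1$. Assume from now on that $nu^2\ge C_1$.

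**Step 1: dividing the entropy among scales.** Let $\varepsilon_j=2^{-j}u$, and let $J\ge1$ be the first index with $\varepsilon_J\le\ell(u)/2$. Then $4^{-J}>\lambda/16$. Put $h_1=H(\varepsilon_1)$ and $h_j=H(\varepsilon_j)-H(\varepsilon_{j-1})$ for $j\ge2$. Since $\sqrt{H(\varepsilon_j)}\le\sum_{l\le j}\sqrt{h_l}$,
$$\sqrt n\,u^2<I(u)\le\sum_{j=1}^J\varepsilon_j\sqrt{H(\varepsilon_j)}\le2u\sum_{j=1}^J2^{-j}\sqrt{h_j}.$$
Let $\mathcal J=\{j\le J:h_j\ge4j+16\}$. As $\sum_{j\ge1}2^{-j}\sqrt{4j+16}<5$, we have
$$G:=\sum_{j\in\mathcal J}2^{-j}\sqrt{h_j}\ \ge\ \sqrt n\,u/4 .$$

**Step 2: applying Lemma 7.** Fix $\eta\in(0,1/4]$ with $256\,\Gamma\eta^2\le1/2$. Set
$$v=\eta u,\qquad\beta_j=\frac{4^{-j}}{16},\qquad t_j=\frac{\underline fv\,2^{-j}\sqrt{h_j}}{G\beta_j}.$$
Then $\sum_j\beta_j\le1/16$ and $\sum_j\beta_jt_j=\underline fv$, with sums over $\mathcal J$. Since $\beta_J>\lambda/256$,
$$\sum_j\frac1{n\beta_j}\le\frac{512}{n\lambda}\le\frac{512}{nu^2}\le\frac1{40},\qquad
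\sum_jt_j\le\frac{\underline fv}{\beta_J}\le256\,\underline f\min(\eta,\kappa v)\le\omega .$$
Lemma 7 gives a set $K_0$ with $\mathcal R_\kappa(K_0)\ge\eta^2u^2/10$. Moreover,
$$n\beta_jt_j^2=16n\underline f^2v^2h_j/G^2\le256\,\eta^2h_j,$$
so $\log|\mathcal B_j|\le h_j/2+2j+7\le h_j-1$.

**Step 3: the entropy of $K_0$.** Let $0\le j\le J$. In a vector of $K_0$, replace $B_l$ by the empty set for all $l>j$. At most $\sum_{l>j}2n\beta_l\le n4^{-j}/24$ coordinates change, each by at most $3v$. The vector thus moves by at most $2^{-j}v\le\varepsilon_{j+1}$, and it does not move when $j=J$.

The logarithm of the number of resulting vectors is at most
$$\log2+\sum_{l\in\mathcal J,\ l\le j}(h_l-1).$$
For $j=0$ this is less than one, which proves $\log N(K_0,\varepsilon)\le H(\varepsilon)$ for $\varepsilon\ge\varepsilon_1$. For $j\ge1$ it is at most $H(\varepsilon_j)$. This proves the same inequality for $\varepsilon\in[\varepsilon_{j+1},\varepsilon_j]$ and, taking $j=J$, for all $\varepsilon\le\varepsilon_J$. Hence $K_0\in\mathcal K_n(H)$. ∎

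## Appendix C. Proofs for Convex Sets

We first record the one-level case of Lemma 7.

**Lemma 8.** *Let $u\in(0,1]$ satisfy $nu^2\ge C_1$, and let $\eta\in(0,1/4]$. Put $v=\eta u$ and $\lambda=\max(u,1/\kappa)$. There are $b\in[0,3v]$ and a family $\mathcal B$ of sets of size at most $n\lambda/8$ such that $\log(2|\mathcal B|)\le Cnu^2/\lambda$ and*
$$\mathcal R_\kappa\big(\{\pm(b\mathbf 1_B-v\mathbf 1):B\in\mathcal B\}\big)\ge v^2/10 .$$
*Also $\|b\mathbf 1_B\|_n\le2\eta\,\ell(u)$ for all $B\in\mathcal B$.*

*Proof.* Take $\mathcal J=\{1\}$, $\beta_1=\lambda/16$ and $t_1=\underline fv/\beta_1$. Then $1/(n\beta_1)\le16/C_1$ and $t_1=16\underline f\min(\eta,\kappa v)\le\omega$. Apply Lemma 7 and put $b=q(t_1-\underline fv)+v$. ∎

### C.1 Proof of Corollary 2

The integral $I(u)$ is of order $u^{1-\gamma/2}$ for $\gamma<2$. It equals $\log\{2u/\ell(u)\}$ for $\gamma=2$, and it is of order $\ell(u)^{1-\gamma/2}$ for $\gamma>2$. Solving $I(u)\asymp\sqrt n\,u^2$ gives the stated rates.

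For the convex statement, let $\gamma>2$ and let $u$ solve $\ell(u)^{2-\gamma}=nu^4$. Then $u\asymp u_n$ and $nu^2\to\infty$. With the objects of Lemma 8, define
$$K=\{t\mathbf 1:|t|\le v\}+A,\qquad A=\operatorname{conv}\{\pm b\mathbf 1_B:B\in\mathcal B\}.$$
This is a convex subset of $[-1,1]^n$, and $\mathcal R_\kappa(K)\ge v^2/10$.

Cover each summand at radius $\varepsilon/2$. The segment contributes entropy at most $\log\lceil2v/\varepsilon\rceil\le2v/\varepsilon\le\varepsilon^{-\gamma}/2$.

For $A$, one ball suffices if $\varepsilon\ge4\eta\ell(u)$. Otherwise we use Maurey's lemma (Pisier, 1981): the convex hull of $M$ points of norm at most $R$ in a Hilbert space is covered by $M^{\lceil R^2/s^2\rceil}$ balls of radius $s$. Since now $\varepsilon<\ell(u)$, it gives
$$\log N(A,\varepsilon/2)\le C\,\frac{\eta^2\ell(u)^2}{\varepsilon^2}\cdot\frac{nu^2}{\lambda}=C\eta^2\,\frac{\ell(u)^{2-\gamma}}{\varepsilon^2}\le C\eta^2\varepsilon^{-\gamma}.$$
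For small $\eta$ we conclude that $K\in\mathcal K_n(\varepsilon^{-\gamma})$. ∎

### C.2 Proof of Proposition 1

The example is modeled on one for least squares in Chatterjee (2014). Let $s=n^{-1/\gamma}/4$, $w=\{\tau(1-\tau)s/4\}^{1/2}$ and
$$K=\{t(w\mathbf 1+sz):\ t\in[0,1],\ z\in[-1,1]^n\}.$$
This is the convex hull of the origin and a cube. It lies in the sum of a segment and $[-s,s]^n$, so
$$\log N(K,\varepsilon)\le\log\lceil w/\varepsilon\rceil+n\log\lceil2s/\varepsilon\rceil\le w/\varepsilon+n(2s/\varepsilon)^\gamma\le\varepsilon^{-\gamma}.$$

Let $\hat M(\theta)=\sum_i\{\rho_\tau(y_i-\theta_i)-\rho_\tau(y_i)\}$ and $\psi_i=\tau-1\{y_i\le0\}$. The variable $\hat M(w\mathbf 1)$ has mean at most $nw^2/2$ and variance at most $nw^2$, and $nw^2\asymp ns\to\infty$. Thus, with probability tending to one,
$$\hat M(w\mathbf 1)\le nw^2,\qquad\#\{i:y_i>w+s\}\ge(1-\tau)n/2,\qquad w|\psi^\top\mathbf 1|\le ns .$$

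Work on this event. Raising $\theta_i$ from $w$ to $w+s$ lowers the loss by $\tau s$ whenever $y_i>w+s$. Hence $\min_K\hat M\le-nw^2$. By convexity,
$$\hat M\{t(w\mathbf 1+sz)\}\ge-t\,\psi^\top(w\mathbf 1+sz)\ge-2tns .$$
Every minimizer therefore has $t\ge\tau(1-\tau)/8$. All its coordinates are then at least $t(w-s)\ge c\sqrt s$. ∎

### C.3 Proof of Theorem 3

**Step 1: local entropy.** This is the standard Fano argument; compare Neykov (2022). Put $\varepsilon=4\sqrt\delta$. Suppose that $M$ points of $K$ are $\varepsilon$-separated and lie in a ball of radius $2\varepsilon$. In the Gaussian model their pairwise Kullback–Leibler divergences are at most $8n\varepsilon^2$. By Markov's inequality, an estimator of risk at most $2\delta$ identifies the true point with probability at least $1/2$. Fano's inequality gives
$$\log M\le16n\varepsilon^2+2\log2\le17n\varepsilon^2 .$$
For $s\ge\varepsilon$, the same bound holds for $s$-separated subsets of $K$ in a ball of radius $2s$. Indeed, shrinking such a subset towards one of its points by the factor $\varepsilon/s$ keeps it in $K$.

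**Step 2: upper bound.** Let $S$ be a maximal $\varepsilon$-separated subset of $K$, and choose $\theta^\circ\in S$ within distance $\varepsilon$ of $\theta^*$. By iterating Step 1, for $j\ge1$ at most $\exp(17jn\varepsilon^2)$ points of $S$ lie within distance $2^j\varepsilon$ of $\theta^\circ$. By (5),
$$W(S-\theta^\circ)\le\frac1{c_0}\log\Big[e^{17n\varepsilon^2}+\sum_{j\ge2}\exp\big\{n\varepsilon^2(17j-c_0^24^{j-1}/2)\big\}\Big]\le Cn\delta .$$
Theorem 6 and (2) now give risk at most $C\kappa\delta$ with $u=0$, and at most $C\delta^{2/3}$ with $u=\delta^{1/3}$.

**Step 3: the set $K_\delta$.** In the Gaussian model, the constant vector equal to the sample mean has risk at most $1/n+\delta\le2\delta$. Let $u^2=\min(\kappa\delta,\delta^{2/3})$, so that $\ell(u)^2=\delta$. If $nu^2\ge C_1$, the set in Lemma 8 with $\eta=1/4$ is contained in $K_\delta$. Otherwise use the two points $0$ and $n^{-1/2}\mathbf 1$. In both cases $\mathcal R_\kappa(K_\delta)\ge cu^2$. ∎

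## Appendix D. Proofs of Theorems 4 and 5

### D.1 An approximation lemma

For $0\le j\le k$, the dyadic cubes of level $j$ have $N_j=n2^{-jd}$ sites. Let $V_j$ be the space of vectors that are, on each such cube, polynomials of degree less than $r$ in each variable. Let $\mathsf P_j$ be the orthogonal projection onto $V_j$. These spaces are nested, and $\mathsf P_k$ is the identity. For a cube $Q$ of level $j\ge1$, put
$$\sigma_Q=\max_{i\in Q}\big|(\mathsf P_j\theta^*-\mathsf P_{j-1}\theta^*)_i\big| .$$

**Lemma 9.** *If $\theta^*\in K_{r,p}$, then*
$$\|\theta^*-\mathsf P_j\theta^*\|_p^p\le Cn2^{-jrp},\qquad\sum_{Q\text{ of level }j}\sigma_Q^p\le C2^{j(d-rp)} .$$

*Proof.* On $s$ consecutive sites, a polynomial of degree less than $r$ with unit Euclidean norm is bounded by $Cs^{-1/2}$; see Madrid Padilla and Chatterjee (2022, Appendix B of the arXiv version). The projection $\mathsf A$ onto these polynomials thus has entries of size at most $C/s$, and it is bounded on $\ell_p$.

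Any $x\in R^s$ differs from such a polynomial by an $r$-fold cumulative sum of $D^{(r)}x$. Hence $\|x-\mathsf Ax\|_p\le Cs^r\|D^{(r)}x\|_p$, where both sides vanish if $s\le r$.

Write $\mathsf P_j=\mathsf A_1\cdots\mathsf A_d$, where $\mathsf A_l$ acts in direction $l$ on segments of length $s=m2^{-j}$. The identity
$$\mathrm{Id}-\mathsf P_j=\sum_{l=1}^d\mathsf A_1\cdots\mathsf A_{l-1}(\mathrm{Id}-\mathsf A_l)$$
proves the first claim.

The entries of $\mathsf P_j$ have size at most $C/N_j$. So $\max_Q|x_i|^p\le CN_j^{-1}\sum_Q|x_i|^p$ for every $x\in V_j$. Taking $x=\mathsf P_j\theta^*-\mathsf P_{j-1}\theta^*$ proves the second claim. ∎

### D.2 Proof of Theorem 4

**Step 1: approximation.** Let $u=kn^{-\alpha/2}$, which is at most $1/2$ for large $n$. Choose $J$ with $2^{Jd}\asymp n^{1-\alpha}$. For $j>J$, let $w_j$ equal $\mathsf P_j\theta^*-\mathsf P_{j-1}\theta^*$ on the level $j$ cubes with $\sigma_Q>u/k$, and zero elsewhere. By Lemma 9, $w_j$ belongs to
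$$\mathcal W_j=\Big\{w\in V_j:\sum_{Q\text{ of level }j}\max_{i\in Q}|w_i|\le A_j\Big\},\qquad A_j=C2^{j(d-rp)}(u/k)^{1-p}.$$
The vector $\mathsf P_J\theta^*+\sum_{j>J}w_j$ is within $u$ of $\theta^*$ in every coordinate. Let $\theta^\circ$ be this vector divided by $1+u$. Then $\|\theta^\circ-\theta^*\|_\infty\le2u$, and $\theta^\circ$ lies in the compact set
$$S=[-1,1]^n\cap\Big(V_J+\sum_{j>J}\mathcal W_j\Big),$$
which does not depend on $\theta^*$. With buffer $2u$, the approximation term in Theorem 6 vanishes.

**Step 2: width.** Every $x\in S-\theta^\circ$ is an element of $V_J$ plus $\sum_{j>J}w_j'$, with $w_j'\in2\mathcal W_j$. Therefore
$$\xi^\top x-c_0\|x\|^2\le\frac{\|\mathsf P_J\xi\|^2}{4c_0}+\sum_{j>J}(\xi-\mathsf P_J\xi)^\top w_j' .$$
The first term has mean at most $C2^{Jd}$.

Choose an orthonormal basis of $V_j$ whose vectors are supported on single cubes, with at most $r^d$ vectors per cube. The $j$th summand is at most $CA_j\sqrt{N_j}$ times the largest absolute inner product of $\xi-\mathsf P_J\xi$ with a basis vector. This maximum has mean at most $C\sqrt k$. Hence
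$$W(S-\theta^\circ)\le C2^{Jd}+Ck^{p+1/2}u^{1-p}\sqrt n\max_{J\le j\le k}2^{j(d/2-rp)} .$$
The maximum is attained at $j=J$ if $d\le2rp$, and at $j=k$ otherwise. In both cases the definition of $\alpha$ gives
$$\max_{J\le j\le k}2^{j(d/2-rp)}\asymp n^{1/2-\alpha(p+1)/2}.\tag{8}$$
Thus $W(S-\theta^\circ)\le Ck^{3/2}n^{1-\alpha}$, and Theorem 6 gives risk at most $Ck^2n^{-\alpha}$.

**Step 3: the Gaussian rate.** Place disjoint smooth bumps of width $h\asymp n^{-1/(2r+d)}$ and height $ch^r$ on $[0,1]^d$, with arbitrary signs. For small $c$ their values on the lattice belong to $K_{r,p}$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives the usual bound $\mathcal R_{\rm G}(K_{r,p})\ge cn^{-2r/(2r+d)}$. This also proves the quantile lower bound when $d\le2rp$.

For $p\ge2$, Lemma 9 shows that $\mathsf P_jy$ has Gaussian risk at most $C(2^{jd}/n+2^{-2jr})$. Optimizing over $j$ gives the matching upper bound.

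**Step 4: lower bound for $d>2rp$.** Apply Lemma 8 with $\kappa=\infty$ and $u=n^{-\alpha/2}$, so that $\lambda=u$ and $u^{p+1}=m^{-rp}$. Each resulting vector $\theta$ satisfies
$$\sum_{l=1}^d\|D_l^{(r)}\theta\|_p^p\le d\,2^{rp}(3\eta u)^p\,nu/8=C\eta^p\,nm^{-rp}.$$
For small $\eta$ these vectors lie in $K_{r,p}$. Hence $\mathcal R_\infty(K_{r,p})\ge cn^{-\alpha}$. ∎

### D.3 Proof of Theorem 5

The function $Y_Q(z)$ is nonincreasing in $z$ and can be evaluated in $O(|Q|)$ operations. Bisection gives the stated running time.

**Step 1: reference scores.** Write $y_i=F_i^{-1}(U_i)$ with independent uniform $U_i$. Put $\epsilon=2(\log n/N)^{1/2}$, which is less than $\tau_0$ for large $n$, and
$$\psi_i^\pm=\tau-1\{U_i\le\tau\pm\epsilon\}.$$
There are at most $2n$ dyadic cubes. By Hoeffding's inequality, with probability at least $1-8/n$,
$$\Big|\sum_{i\in Q'}(\psi_i^\pm\pm\epsilon)\Big|\le(|Q'|\log n)^{1/2}$$
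for all of them and for both signs. Work on this event.

If the recursion is started from the scores $\psi_i^+$, no truncation occurs in cubes with at most $N$ sites. Its output on each level $J$ cube is then at most $-(N\log n)^{1/2}$. Started from $\psi_i^-$, the output is at least $(N\log n)^{1/2}$.

**Step 2: one cube.** Fix a cube $Q$ of level $J$. Let $\bar\theta_Q$ be the average of $\theta^*$ on $Q$, and define $w_Q\ge0$ by
$$w_Q^p=7k^p\sum_{Q'\subsetneq Q}\sigma_{Q'}^p\,(|Q'|/N)^{1/2},$$
where the sum is over dyadic subcubes. Call $Q'$ *bad* if $\sigma_{Q'}>w_Q/k$. Then $\sum_{\rm bad}|Q'|^{1/2}\le N^{1/2}/7$. At sites outside all bad cubes, $|\theta_i^*-\bar\theta_Q|\le w_Q$.

Let $z\in[-1,1]$ satisfy $z\ge\bar\theta_Q+w_Q+\epsilon/a$. At sites outside the bad cubes, (3) gives $F_i(z)\ge\tau+\epsilon$, so $Y_{\{i\}}(z)\le\psi_i^+$.

The recursion is monotone in its inputs. Since truncation is 1-Lipschitz, changing all inputs inside a cube $Q'$ changes the output by at most $6(|Q'|\log n)^{1/2}$. Therefore
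$$Y_Q(z)\le-(N\log n)^{1/2}+\tfrac67(N\log n)^{1/2}<0 .$$
In the same way $Y_Q(z)>0$ when $z\le\bar\theta_Q-w_Q-\epsilon/a$. It follows that $|\tilde\theta_i-\bar\theta_Q|\le w_Q+\epsilon/a+1/n$ on $Q$.

**Step 3: summing over cubes.** By Lemma 9 and (8),
$$2^{-Jd}\sum_Qw_Q^p\le Ck^{p+1}2^{-Jd/2}\max_{J\le j\le k}2^{j(d/2-p)}\le Ck^{p+1}n^{-\alpha p/2}.$$
Since $p\ge2$, the average of $w_Q^2$ is at most $Ck^3n^{-\alpha}$. We also have $\epsilon^2\le Ckn^{-\alpha}$ and
$$\|\theta^*-\mathsf P_J\theta^*\|_n^2\le C2^{-2J}\le Cn^{-\alpha},$$
because $\alpha\le2/(2+d)$. The complement of the event in Step 1 contributes at most $32/n$ to the risk. Adding these terms proves the theorem. ∎
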